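# Extended formulations of the color order polytope for graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how compactly the polytope of the color order model of Méndez-Díaz and Zabala can be described. Let $G$ be any graph on $n\ge 2$ vertices, and let $d$ be the least number of vertices whose deletion leaves a disjoint union of cliques. We prove that the extension complexity of the polytope lies between $2^{\Omega(d)}$ and $3n^{d+3}$. A hereditary class has formulations of polynomial size exactly when $d$ is bounded on it, and paths already require size $2^{\Theta(n)}$. For graphs of bounded degeneracy we determine the extension complexity of each individual graph up to a polynomial. It is $(n\pi)^{\Theta(1)}$, where $\pi$ is the largest product of the numbers of leaves in a packing of induced stars. If $d\to\infty$ while $d$ and the clique number are $n^{o(1)}$, it is $\pi\, n^{\pm o(d)}$.

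*Keywords:* Graph coloring; Integer programming; Symmetry breaking; Extension complexity

## 1. Introduction

The graph coloring problem asks for a partition of the vertices of a graph into as few stable sets as possible. In its assignment formulation every solution has many equivalent copies, obtained by renaming colors. Méndez-Díaz and Zabala [13] remove many of these copies by requiring that the colors in use be exactly $1,\dots,k$ for some $k$. They find several families of facets of the resulting polytope $\mathcal{CP}(G)$, build a cutting plane algorithm on them, and propose a search for further inequalities.

We ask for which graphs such a search can end in a compact complete description. Auxiliary variables are allowed, so the relevant measure is the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities in a linear system whose solution set projects onto $P$.

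For the assignment formulation without ordering constraints, complete descriptions are known for trees and block graphs [4]. List coloring with cardinality constraints on the color classes is a flow problem on disjoint unions of cliques [17] and is NP-complete on paths [5]. Lower bounds for stable set polytopes [6,8,14] carry over to coloring, but they concern specially constructed graphs and give no superpolynomial bound for forests or bipartite graphs. The closest result in form to ours is [1], which determines the extension complexity of correlation polytopes in proper minor-closed classes in terms of treewidth. We know of no earlier result of this kind for $\mathcal{CP}(G)$.

Our bounds use two parameters. The *cluster deletion number* $d=d(G)$ is the least size of a vertex set $D$ such that every component of $G-D$ is a clique. The *star product* $\pi=\pi(G)$ is the maximum of $s_1s_2\cdots s_r$ over all families of vertex-disjoint induced stars $K_{1,s_1},\dots,K_{1,s_r}$ with all $s_i\ge2$. Edges between different stars are allowed, and the empty product is 1.

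We prove that, for an absolute constant $\gamma>0$, every $\delta$-degenerate graph on $n\ge2$ vertices satisfies

$$2^{\gamma d/3}\le\pi^{\gamma}\le\operatorname{xc}(\mathcal{CP}(G))\le\min\left\{3n^{d+3},\ 6n^5(25\delta^3)^d\,\pi,\ n3^n\right\}.$$

This identifies the hereditary classes with compact formulations. On every other hereditary class, linear optimization over $\mathcal{CP}(G)$ is NP-hard. For fixed $\delta$ the bounds give $(n\pi)^{\Theta(1)}$, and an example shows that this formula fails without a restriction on $\delta$. A second lower bound shows that the exponent 1 of $\pi$ in the upper bound is best possible.

All these results concern the whole polytope, that is, arbitrary linear objectives. They are not lower bounds on the work needed to minimize the number of colors.

Section 2 recalls the model and the results we use. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 compares the model with two related ones, and Section 6 collects the final results.

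We end with some notation. Throughout, $G=(V,E)$ is a simple graph with $n\ge2$ vertices, $[k]=\{1,\dots,k\}$, and logarithms are binary unless a base is shown. We write $N(v)$, $\deg(v)$, $\chi(G)$ and $\omega(G)$ for neighborhood, degree, chromatic number and clique number. For an integer $\delta\ge1$, a graph is *$\delta$-degenerate* if each nonempty subgraph has a vertex of degree at most $\delta$. A class is *hereditary* if it is closed under induced subgraphs. $P_k$ is the path on $k$ vertices, and $\operatorname{STAB}(H)$ is the stable set polytope of $H$. A *projection* is an affine image, and $P\preceq Q$ means that $P$ is a projection of a face of $Q$.

## 2. Integer programming formulations

### 2.1. Color order model

The model of [13] has binary variables $x_{vj}$ and $w_j$, for $v\in V$ and $j\in[n]$, subject to

$$\sum_{j}x_{vj}=1\qquad (v\in V),\tag{1}$$

$$x_{uj}+x_{vj}\le w_j\qquad (uv\in E,\ j\in[n]),\tag{2}$$

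$$w_j\le\sum_{v}x_{vj}\qquad (j\in[n]),\tag{3}$$

$$w_j\ge w_{j+1}\qquad (j\in[n-1]).\tag{4}$$

For an isolated vertex $v$ we add $x_{vj}\le w_j$. The polytope $\mathcal{CP}(G)$ is the convex hull of the solutions. Its vertices correspond to the proper colorings of $G$ onto $[k]$, for $\chi(G)\le k\le n$, with $w_j=1$ exactly when $j\le k$.

### 2.2. Extended formulations

The relation $\preceq$ is transitive, and $P\preceq Q$ implies $\operatorname{xc}(P)\le\operatorname{xc}(Q)$. We also use the following results.

- **(A)** (Balas [2].) If $r$ nonempty polytopes each have extension complexity at most $s$, the convex hull of their union has extension complexity at most $r(s+1)$.
- **(B)** (Yannakakis [18]; see also [6].) Let $P$ be a polytope of positive dimension. Take finitely many affine functions that are nonnegative on $P$, and form the matrix of their values at the vertices. Its positive entries can be covered by $\operatorname{xc}(P)$ submatrices that have only positive entries.
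- **(C)** (Kaibel and Weltge [12].) Let $\mathcal A,\mathcal B$ be families of subsets of a finite set $U$ with $|A\cap B|\ne1$ for all $A\in\mathcal A$, $B\in\mathcal B$. Then at most $2^{|U|}$ pairs in $\mathcal A\times\mathcal B$ are disjoint.
- **(D)** (Rothvoss [15].) For even $m$, the perfect matching polytope of $K_m$ has extension complexity $2^{\Omega(m)}$.
- **(E)** (Pelleriti and Pokutta [14, Main Theorem 4].) There is a constant $\Delta_0$ such that, for every large $h$, some graph $H$ with $h$ vertices and maximum degree at most $\Delta_0$ has a stable set polytope of linear and semidefinite extension complexity $2^{\Omega(h)}$.

Result (E) is from a recent preprint. It is used only in the remark after Proposition 5 and in Proposition 11(b).

## 3. Faces of the coloring polytope

### 3.1. Basic properties

**Proposition 1.** *A family of disjoint induced stars, each with at least two leaves, has at most $d$ members. Moreover, $2^{d/3}\le\pi\le n^d$ and $\operatorname{xc}(\mathcal{CP}(G))\ge n$.*

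**Proof.** A graph is a disjoint union of cliques if and only if it has no induced $P_3$. Every star of the family therefore meets every deletion set. This gives the first claim and $\pi\le n^d$.

The vertices of a maximal family of disjoint induced copies of $P_3=K_{1,2}$ form a deletion set. Such a family has at least $d/3$ members, so $\pi\ge2^{d/3}$.

The face $w_n=1$ is the convex hull of the permutation matrices and has dimension $(n-1)^2$. Hence $\operatorname{xc}(\mathcal{CP}(G))\ge(n-1)^2+1\ge n$. □

To obtain bounds for every graph we need faces on which all edges except a chosen few are irrelevant. Constraint (3) provides them. When it is tight for a color in use, that color appears exactly once and cannot cause a conflict.

A *selector* consists of a vertex $u$, its *center*, and $t\ge1$ pairwise disjoint nonempty stable sets $S_1,\dots,S_t\subseteq N(u)$, its *groups*. Its *options* are the sets $\{u\},S_1,\dots,S_t$.

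Consider vertex-disjoint selectors, a finite set $Z$, and a possibly empty list $L(v)\subseteq Z$ for each vertex $v$ of a selector. A *configuration* consists of one option from each selector and a bijection $\varphi$ from the union of these options onto $Z$, with $\varphi(v)\in L(v)$. Its vector $y$ has $y_{vz}=1$ if $\varphi(v)=z$ and all other entries zero.

**Proposition 2.** *If a configuration exists, the convex hull of the configuration vectors is a coordinate projection of a face of $\mathcal{CP}(G)$. The colorings on this face use at most $\chi(G)+|Z|+T$ colors, where $T$ is the total number of groups.*

**Proof.** Let $R$ be the set of vertices outside the selectors, and fix an optimal coloring of $G[R]$. Introduce a new color $j_S$ for each group $S$, and regard the elements of $Z$ as further new colors. Number all these colors $1,\dots,k$.

A configuration defines a coloring as follows. The set $R$ keeps its fixed coloring, and the chosen options are colored by $\varphi$. A group $S$ that is not chosen receives $j_S$. If $S$ is chosen, its center receives $j_S$. All $k$ color classes are nonempty and stable. Thus $k\le n$, and the coloring is a vertex of $\mathcal{CP}(G)$.

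Call the following colors *permitted*: for $v\in R$, its fixed color; for $v$ in a group $S$, the colors in $L(v)\cup\{j_S\}$; for a center $u$, the colors in $L(u)$ and the colors $j_S$ of its groups. The colorings just defined satisfy

- (a) $w_k=1$, and $w_j=0$ for $j>k$;
- (b) $x_{vj}=0$ whenever $j$ is not permitted for $v$;
- (c) $x_{uj_S}+x_{vj_S}=w_{j_S}$ for each group $S$ with center $u$ and each $v\in S$;
- (d) $\sum_vx_{vz}=w_z$ for $z\in Z$.

Each equation makes a valid inequality tight, so together they define a face.

Conversely, take a coloring on this face. By (a), $w_j=1$ for all $j\le k$. If a center has color $j_S$, then (b) and (c) force the vertices of $S$ to take colors from their lists, and force every other group $S'$ of that selector to take $j_{S'}$. If the center takes a color from its own list, each of its groups $S$ takes $j_S$. The vertices with colors in $Z$ therefore form one option from each selector. By (d), their coloring is a bijection onto $Z$. Projecting onto the variables $x_{vz}$ with $z\in Z$ proves the claim. □

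### 3.2. Matching and stable set faces

A *switch system* consists of a finite set $Z$ and $m$ switches, where switch $i$ has three lists $A_i,B_i,C_i\subseteq Z$. In a *solution*, each switch is either *on* and picks one element of $A_i$ and one of $B_i$, or *off* and picks one element of $C_i$. Every element of $Z$ must be picked exactly once. The *switch polytope* is the convex hull of the binary vectors $(\xi^A_{iz},\xi^B_{iz},\xi^C_{iz})$ that record the picks.

A large star can simulate logarithmically many switches. The idea of storing several bits in one choice also appears in [7].

**Proposition 3.** *Let $P$ be a nonempty switch polytope with $m$ switches. If $G$ has $m$ disjoint induced copies of $P_3$, or if $m\le\frac14\log\pi$, then $P\preceq\mathcal{CP}(G)$.*

**Proof.** An induced $P_3$ carries one switch $i$. Its two ends form the only group and have the lists $A_i$ and $B_i$. Its center has the list $C_i$.

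An induced star with at least $4^b$ leaves carries $b\ge2$ switches. Give its center the empty list, and form one group for each of the $2^b$ on/off patterns. For each switch $i$ that is on in the pattern, the group has two leaves, with lists $A_i$ and $B_i$. For each switch $i$ that is off, it has one leaf, with list $C_i$. This uses $3b\,2^{b-1}\le4^b$ leaves.

A star with $s\ge2$ leaves can thus carry any number of switches up to

$$\max\{1,\lfloor\log_4s\rfloor\}\ge\tfrac14\log s.$$

Under either hypothesis, all $m$ switches can be placed on disjoint stars. Configurations then correspond bijectively to solutions. The coordinate $\xi^A_{iz}$ is the sum of $y_{vz}$ over the vertices introduced for $A_i$, and likewise for $B_i$ and $C_i$. Apply Proposition 2. □

**Proposition 4.** *There is an absolute constant $0<\gamma\le1$ such that $\operatorname{xc}(\mathcal{CP}(G))\ge\pi^\gamma$ for every $G$.*

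**Proof.** For even $m\ge2$, let $Z$ be the disjoint union of $\{z_1,\dots,z_m\}$ and a set $Y$ of size $m/2$. Put

$$A_i=\{z_i\},\qquad B_i=\{z_j:j\ne i\},\qquad C_i=Y.$$

Suppose switch $i$ is on and picks $z_j$ from $B_i$. Then switch $j$ is off, since otherwise $z_j$ would be picked twice. Conversely, if $j$ is off, exactly one switch that is on picks $z_j$. These pairs $\{i,j\}$ form a perfect matching of $K_m$.

Every perfect matching arises in this way: turn on one end of each edge and distribute $Y$ among the other ends. Hence the map with coordinates $\xi^B_{iz_j}+\xi^B_{jz_i}$ projects the switch polytope onto the perfect matching polytope.

For large $\pi$, take the largest even $m\le\frac14\log\pi$ and use Proposition 3 and (D). For bounded $\pi$, use $\operatorname{xc}(\mathcal{CP}(G))\ge2$ and decrease $\gamma$. □

The algorithm of [13] discards the colors above a heuristic bound $\hat\chi$. The lower bound persists in terms of the excess $\hat\chi-\chi(G)$. If $G$ has $m$ disjoint induced copies of $P_3$, with $m$ even, the face above uses at most $\chi(G)+5m/2$ colors. So whenever $\hat\chi\ge\chi(G)+5m/2$, the polytope restricted to $\hat\chi$ colors still has extension complexity $2^{\Omega(m)}$.

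**Proposition 5.** *For every graph $H$, the polytope $\operatorname{STAB}(H)$ is a projection of a switch polytope with at most $3(|V(H)|+|E(H)|)$ switches, all of whose lists are singletons.*

**Proof.** Attach a new leaf to each isolated vertex of $H$. The new coordinates can be projected away afterwards. It now suffices to use $3|E(H)|$ switches for a graph without isolated vertices.

The set $Z$ has elements $z_f,z'_f$ for each edge $f$, and an element $z_{vf}$ for each incidence $v\in f$. Order the edges at each vertex $v$ cyclically, and let $f^+$ denote the successor of $f$ at $v$. The switches and their lists $(A,B,C)$ are

$$(v,f):\ \bigl(\{z_f\},\{z_{vf}\},\{z_{vf^+}\}\bigr),\qquad\qquad f:\ \bigl(\{z_f\},\{z'_f\},\{z'_f\}\bigr).$$

The element $z'_f$ is always picked once. The element $z_{vf^+}$ is picked once if and only if $(v,f)$ and $(v,f^+)$ have the same state. Thus all switches at $v$ have a common state. For $f=uv$, the element $z_f$ is picked once if and only if exactly one of $(u,f)$, $(v,f)$ and $f$ is on.

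Solutions therefore correspond bijectively to stable sets of $H$. The coordinate of $v$ is $\xi^A_{(v,f),z_f}$, for any fixed edge $f$ at $v$. □

**Remark.** For large $\pi$, apply Propositions 3 and 5 to the graph of (E) with $\lfloor\log\pi/(12(\Delta_0+1))\rfloor$ vertices. Taking faces and projections does not increase semidefinite extension complexity. Hence Proposition 4 also holds for semidefinite formulations, with another constant.

### 3.3. Correlation faces

We next bring the exponent of $\pi$ close to 1 when the stars are large. Identify $a\in[q]^m$ with the subset $\{(i,a_i):i\in[m]\}$ of $U=[m]\times[q]$, and let $\mathbf 1_a$ be its incidence vector. Define

$$Q(m,q)=\operatorname{conv}\{\mathbf 1_a\mathbf 1_a^{\mathsf T}:a\in[q]^m\}.$$

Lopsided correlation polytopes of a similar kind are studied in [16]. The estimate we need is the counting argument of [12], restricted to these sets $a$.

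**Proposition 6.** *For $m\ge1$ and $q\ge2$, we have $\operatorname{xc}(Q(m,q))\ge(q/2)^m$.*

**Proof.** For $X\subseteq U$, the number $(1-|a\cap X|)^2$ is a nonnegative affine function of $\mathbf 1_a\mathbf 1_a^{\mathsf T}$. It is positive on each of the $q^m2^{mq-m}$ disjoint pairs $(a,X)$. By (C), a submatrix with only positive entries contains at most $2^{mq}$ of these pairs. Apply (B). □

**Proposition 7.** *If $\pi\ge4$ and $q=\lceil\log\pi\rceil$, then*

$$\operatorname{xc}(\mathcal{CP}(G))\ge\pi^{\,1-1/\log q}\;q^{-4d}.$$

**Proof.** Take a family of stars attaining $\pi$, and let the star with center $u$ have $s_u$ leaves. Put

$$b_u=\max\{0,\lfloor\log_qs_u\rfloor-3\},\qquad m=\sum_ub_u.$$

There are at most $d$ stars, and $s_u/q^4\le q^{b_u}\le s_u$. Therefore

$$q^m\ge\pi q^{-4d},\qquad m\le\frac{\log\pi}{\log q}\le q.\tag{5}$$

If $m=0$, the claimed bound is at most 1. Assume $m\ge1$. We show that $Q(m,q)\preceq\mathcal{CP}(G)$.

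Discard the stars with $b_u=0$, and partition $[m]$ into sets $I_u$ of size $b_u$. Let $Z=[m]\times[m]\times[q]$, and give every center the empty list. For each $\alpha\in[q]^{I_u}$, form a group of leaves of $u$ that contains, for every $i\in I_u$ and $i'\in[m]$:

- one leaf $v(\alpha,i,i')$ with list $\{(i,i',t):t\in[q]\}$;
- for each $t\ne\alpha_i$, one leaf with the singleton list $\{(i',i,t)\}$.

By (5), this uses $q^{b_u}b_umq\le q^{b_u+3}\le s_u$ leaves.

Choosing one group at each center amounts to choosing $a\in[q]^m$. Fix $i,i'\in[m]$. The chosen leaves with singleton lists take all colors $(i,i',t)$ with $t\ne a_{i'}$. The chosen leaf $v(\alpha,i,i')$ must then take $(i,i',a_{i'})$. Thus every $a$ gives exactly one configuration.

For $i\in I_u$, the entry of $\mathbf 1_a\mathbf 1_a^{\mathsf T}$ in position $((i,t),(i',t'))$ equals

$$\sum_{\alpha\in[q]^{I_u}:\ \alpha_i=t}y_{v(\alpha,i,i'),\,(i,i',t')}.$$

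Proposition 2 now gives $Q(m,q)\preceq\mathcal{CP}(G)$. By Proposition 6, $\operatorname{xc}(\mathcal{CP}(G))\ge q^m2^{-m}$, and (5) completes the proof. □

## 4. Construction of extended formulations

Fix a deletion set $D$ of size $d$. A *cluster* is a component of $G-D$ or a single vertex of $D$. We cover the colorings by pieces on which the edges meeting $D$ can be ignored. Each piece is then a flow problem of the kind used in [17].

### 4.1. Separating lists

An assignment of lists $L(v)\subseteq[n]$ is *separating* if $L(u)\cap L(v)=\emptyset$ for every edge $uv$ with $u\in D$. A coloring $c$ *respects* $L$ if $c(v)\in L(v)$ for all $v$.

**Proposition 8.** *If there are $F$ separating assignments such that every proper coloring $V\to[n]$ respects one of them, then $\operatorname{xc}(\mathcal{CP}(G))\le3n^3F$.*

**Proof.** Fix one assignment $L$ and $k\in[n]$. Set $w_j=1$ for $j\le k$ and $w_j=0$ otherwise. Set $x_{vj}=0$ unless $j\in L(v)\cap[k]$. Impose $x\ge0$, the equations (1), and

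$$\sum_{v\in K}x_{vj}\le1\quad(K\text{ a cluster},\ j\in[k]),\qquad\sum_{v\in V}x_{vj}\ge1\quad(j\in[k]).$$

This system describes a network flow with integer bounds. Each vertex $v\in K$ sends one unit to the nodes $(K,j)$. Each node $(K,j)$ sends at most one unit to a node $j$, and each node $j\le k$ sends at least one unit to a sink. The polytope is therefore integral.

Since $L$ is separating, its integer points are exactly the proper colorings onto $[k]$ that respect $L$. There are at most $nF$ such polytopes, each with at most $2n^2+n\le3n^2-1$ inequalities. Apply (A) to the nonempty ones. □

**Proposition 9.** *For every $G$, we have $\operatorname{xc}(\mathcal{CP}(G))\le\min\{3n^{d+3},\,n3^n\}$.*

**Proof.** For each proper coloring $c:D\to[n]$, put $L(u)=\{c(u)\}$ for $u\in D$, and $L(v)=[n]\setminus c(N(v)\cap D)$ for $v\notin D$. These at most $n^d$ assignments satisfy Proposition 8.

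For the second bound, use the standard dynamic program over subsets. Its network has nodes $(j,W)$ with $0\le j\le n$ and $W\subseteq V$. There is an arc from $(j-1,W)$ to $(j,W\cup S)$ for each nonempty stable set $S\subseteq V\setminus W$. Vertices of $\mathcal{CP}(G)$ correspond to paths from $(0,\emptyset)$ to a node $(k,V)$, and $(x,w)$ is a linear function of the incidence vector of the path. The unit flow polytope of this acyclic network needs one inequality per arc, and there are at most $n3^n$ arcs. □

### 4.2. Random lists

Enumerating all $n$ colors for a vertex of small degree is wasteful. We use random separation [3] instead. Related covering arguments were applied to extended formulations in [10].

**Proposition 10.** *If $G$ is $\delta$-degenerate, then $\operatorname{xc}(\mathcal{CP}(G))\le6n^5(25\delta^3)^d\,\pi$.*

**Proof.** For each $u\in D$, put each color into a set $A_u$ with probability $1/(\deg(u)+1)$, all choices being independent. Put $A_v=[n]$ for $v\notin D$. The lists

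$$L(v)=A_v\setminus\bigcup_{u\in N(v)\cap D}A_u$$

are separating. A proper coloring $c$ respects them if, for every $u\in D$, the set $A_u$ contains $c(u)$ and misses $c(N(u))$. Since $(1-\frac1{t+1})^t\ge1/e$, this has probability at least

$$\rho=\prod_{u\in D}\frac1{e(\deg(u)+1)}.$$

Take $\lceil n^2/\rho\rceil\le2n^2/\rho$ independent assignments. The probability that some proper coloring respects none of them is at most $n^ne^{-n^2}<1$. Proposition 8 gives

$$\operatorname{xc}(\mathcal{CP}(G))\le6n^5e^d\prod_{u\in D}(\deg(u)+1).\tag{6}$$

It remains to compare this product with $\pi$. Orient $G$ so that all out-degrees are at most $\delta$. For $u\in D$, let $B_u$ be the set of in-neighbors of $u$ outside $D$. Every vertex lies in at most $\delta$ of these sets, so

$$\Bigl|\bigcup_{u\in D'}B_u\Bigr|\ge\sum_{u\in D'}\frac{|B_u|}{\delta}\qquad\text{for all }D'\subseteq D.$$

By Hall's theorem there are pairwise disjoint sets $B'_u\subseteq B_u$ with $|B'_u|=\lfloor|B_u|/\delta\rfloor$.

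Let $s_u$ be the number of components of $G[B'_u]$, and put $t_u=\max\{1,s_u\}$. Taking one vertex from each component gives an induced star with center $u$ and $s_u$ leaves. These stars are disjoint, so $\prod_ut_u\le\pi$.

Each component of $G[B'_u]$ forms a clique together with $u$, and so has at most $\delta$ vertices. Hence

$$|B_u|+1\le\delta(|B'_u|+1)\le\delta(\delta s_u+1)\le2\delta^2t_u.$$

If $g_u$ denotes the degree of $u$ in $G[D]$, then

$$\deg(u)+1\le|B_u|+1+\delta+g_u\le3\delta^2t_u(1+g_u).$$

We have $\sum_ug_u\le2\delta d$, so the arithmetic–geometric mean inequality gives $\prod_u(1+g_u)\le(3\delta)^d$. The product in (6) is therefore at most $(9\delta^3)^d\pi$. Finally, $9e<25$. □

## 5. Comparing the models

Propositions 4 and 9 give $\operatorname{xc}(\mathcal{CP}(P_n))=2^{\Theta(n)}$. On trees this growth is caused by constraint (3). Without it, fixing $w$ leaves the polytope of all proper colorings with colors in $[k]$, which is described by (1), (2) and nonnegativity [4]. By (A), the model without (3) has a formulation of size $O(n^3)$ on every tree.

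A second comparison is with the polytope $\mathcal{CP}2$ of [13], whose ordering rule also underlies the partitioning orbitopes of [11]. Here the vertices of $G$ are labeled. One keeps the binary solutions of (1) and (2) in which color $j$ is given to the $j$th class, the classes being sorted by their least labels. An example on seven vertices in [13] shows that the number of facets depends on the labeling. For paths the dependence is exponential, even with auxiliary variables.

**Proposition 11.**

(a) *If $P_n$ is labeled along the path, then $\operatorname{xc}(\mathcal{CP}2(P_n))=O(n^4)$.*

(b) *There are labelings of $P_n$ for which $\operatorname{xc}(\mathcal{CP}2(P_n))=2^{\Omega(n)}$.*

**Proof.** (a) Let the state $(i,j,k)$ mean that vertex $i$ has color $j$ and that the first $i$ vertices use $k$ colors. Start at $(1,1,1)$. Join $(i,j,k)$ to $(i+1,j',\max\{k,j'\})$ whenever $j'\ne j$ and $j'\le k+1$. After a state $(n,j,k)$, append a chain of pairs of parallel arcs that choose the free values $w_{k+1},\dots,w_n$. The unit flow polytope of this acyclic network projects onto $\mathcal{CP}2(P_n)$, and there are $O(n^4)$ arcs.

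(b) Let the path be $v_1,\dots,v_n$. Consider a solvable switch system with singleton lists and $m$ switches, where $2\le m\le(n-1)/4$. Place switch $i$ on $v_{3i-2},v_{3i-1},v_{3i}$ as in Proposition 3, with group color $i$. Identify $Z$ with $\{m+1,\dots,k-1\}$. Give $v_{3m+1},\dots,v_{n-1}$ the fixed colors $1,2,\dots,m,1,2,\dots$ in turn, and give $v_n$ the fixed color $k$.

Label $v_{3m+1},\dots,v_{n-1}$ first, in this order. Next label the $3m$ switch vertices in nondecreasing order of the single element of their lists. Label $v_n$ last. Each solution of the switch system gives a proper coloring in which the colors first appear in the order $1,\dots,k$.

On the face $x_{v_nk}=1$ of $\mathcal{CP}2(P_n)$, every color $j\le k$ is used. There $w_j=1$ and (3) is valid for these colors. Equations (b)–(d) in the proof of Proposition 2 thus define a face of this face, and the same argument shows that it projects onto the switch polytope. Apply Proposition 5 to a graph from (E) with $\Omega(n)$ vertices. □

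Using the bounded-degree graphs of [8] in place of (E) gives $2^{\Omega(n/\log n)}$ in part (b).

## 6. Final results and conclusions

We first classify the hereditary classes.

**Theorem 12.** *Let $\mathcal G$ be a hereditary class of graphs.*

(a) *If $d$ is bounded on $\mathcal G$, the polytopes $\mathcal{CP}(G)$ with $G\in\mathcal G$ have extended formulations of polynomial size, and linear optimization over them takes polynomial time.*

(b) *Otherwise, for every $m$ the class contains a graph $G_m$ on $3m$ vertices with $\operatorname{xc}(\mathcal{CP}(G_m))\ge2^{\gamma m}$, and linear optimization over these polytopes is NP-hard.*

**Proof.** (a) Use Proposition 9. To optimize, solve the at most $n^{d+1}$ flow problems from its proof.

(b) By the proof of Proposition 1, members of $\mathcal G$ contain arbitrarily many disjoint induced copies of $P_3$. Order the copies, and order the vertices of each copy along its path. The edges between an earlier and a later copy form one of $2^9$ patterns. By Ramsey's theorem, one fixed pattern occurs between all pairs in arbitrarily large families of copies.

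Let $G_m$ consist of $m$ copies joined according to this pattern. It belongs to $\mathcal G$ by heredity, can be constructed in time polynomial in $m$, and has $\pi(G_m)\ge2^m$. Proposition 4 gives the size bound.

Given a graph $H$, Propositions 2, 3 and 5 construct in polynomial time a face of some $\mathcal{CP}(G_m)$ that projects onto $\operatorname{STAB}(H)$. Let $\lambda$ be the sum of the $|V(H)|$ variables that represent the vertices of $H$. Let $\sigma$ be the sum of the slacks of the inequalities made tight in Proposition 2. At each vertex of $\mathcal{CP}(G_m)$, the value of $\sigma$ is a nonnegative integer, and it is zero exactly on the face. The maximum of $\lambda-(|V(H)|+1)\sigma$ is therefore the stability number of $H$. □

In case (b), the equivalence of optimization and separation [9] implies that no complete description of these polytopes can be separated in polynomial time, unless P = NP.

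We next turn to individual graphs.

**Theorem 13.**

(a) *For fixed $\delta$, every $\delta$-degenerate graph satisfies $\operatorname{xc}(\mathcal{CP}(G))=(n\pi)^{\Theta(1)}$.*

(b) *For every sequence of graphs with $d\to\infty$, $d=n^{o(1)}$ and $\omega(G)=n^{o(1)}$, we have $\operatorname{xc}(\mathcal{CP}(G))=\pi\,n^{\pm o(d)}$.*

(c) *For connected graphs of bounded maximum degree, $\operatorname{xc}(\mathcal{CP}(G))=2^{\Theta(n)}$. The same holds with probability tending to 1 for the random graph $G(n,p)$ with fixed $0<p<1$.*

**Proof.** (a) Propositions 1 and 4 give the lower bound $\max\{n,\pi^\gamma\}\ge(n\pi)^{\gamma/2}$. Since $d\le3\log\pi$, Proposition 10 gives the upper bound $6n^5\pi^{1+3\log(25\delta^3)}$.

(b) The graph is $(d+\omega(G))$-degenerate, so Proposition 10 gives the upper bound. If $\pi\le n$, the lower bound follows from Proposition 1. Otherwise $q=\lceil\log\pi\rceil$ satisfies $\log n\le q\le d\log n+1=n^{o(1)}$. Then $q^{4d}=n^{o(d)}$ and $\pi^{1/\log q}\le n^{d/\log q}=n^{o(d)}$, so Proposition 7 gives the lower bound.

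(c) By Propositions 1, 4 and 9, it suffices to show that $d=\Omega(n)$. Let $G$ be connected with maximum degree $\Delta$ and $n>\Delta+1$. Then $D\ne\emptyset$, and every component of $G-D$ has a neighbor in $D$. There are at most $\Delta d$ such components, each with at most $\Delta$ vertices. Hence $n\le(1+\Delta^2)d$.

In $G(n,p)$, fix $\lfloor n/3\rfloor$ disjoint triples. Each induces $P_3$ with probability $3p^2(1-p)$, independently of the others. With probability tending to 1, $\Omega(n)$ of them do. □

Both ends of the range from $2^{\Omega(d)}$ to $3n^{d+3}$ occur among forests. Paths have extension complexity $2^{\Theta(d)}$. A union of $d$ equal stars, with $d\to\infty$ and $d=n^{o(1)}$, has $\pi=(n/d-1)^d$. By part (b), its extension complexity is $\pi^{1\pm o(1)}=n^{(1\pm o(1))d}$.

The restriction on $\delta$ in part (a) cannot be dropped. For even $b$, take $b$ components, each consisting of a vertex joined to $2b$ disjoint cliques of size $2^b$. Then $d=b$, the degeneracy is $2^b$, and $\pi=(2b)^b$, so $n\pi=2^{O(b\log b)}$. The neighborhood of each central vertex contains $2^b$ disjoint stable sets of size $2b$. Proposition 2 allows edges between different groups, so each component carries $b$ switches by the construction in Proposition 3. The matching system of Proposition 4 then gives $\operatorname{xc}(\mathcal{CP}(G))=2^{\Omega(b^2)}$. In particular, a factor $\delta^{\Omega(d)}$ is necessary in Proposition 10.

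Among hereditary classes, the polyhedral study of [13] can thus be completed by a compact formulation exactly when the graphs are within a bounded number of vertex deletions of a disjoint union of cliques. For general graphs, our bounds determine $\log\operatorname{xc}(\mathcal{CP}(G))$ within a factor $O(\log n)$. It remains open to find a parameter that determines it within a constant factor when the degeneracy is unbounded.
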